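\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pw}{\mathcal{P}_\omega}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Block $\omega$-circulant preconditioners for optimal control with high-order time stepping and memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a convergence theory for block $\omega$-circulant preconditioners that does not rely on low rank. It concerns tracking problems with full observation and a linear, causal, time-invariant discrete state equation. For every horizon, the eigenvalues of the preconditioned matrix lie in the sector $|\arg(2\lambda-1)|\le2\arctan\kappa$, without outliers, where $1/\kappa$ is the optimal robust stability margin of the state equation. For scalar equations with coprime summable kernels, the smallest eigenvalue modulus tends to exactly $1/\kappa$ as the horizon grows. This limit stays away from zero uniformly in the regularization parameter if and only if both symbols are outer and the logarithm of the modulus of their ratio has bounded mean oscillation. For parabolic problems with $n$ uniform steps, we prove that GMRES with the exactly applied skew-circulant preconditioner reduces the residual by $Cn^2\rho^k$ in $k$ iterations. This holds for BDF1--BDF6, Radau IIA methods and all nonnegative, nonincreasing, convex memory kernels. The control operator is arbitrary, and the spatial matrix is any matrix whose numerical range lies in a sector narrower than the stability sector of the scheme. The constants $C$ and $\rho<1$ depend only on that sector and on the order of the scheme. A damped variant covers oscillatory problems with normal spatial matrices and distributed control, under a root condition.
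\end{abstract}

\noindent{\bf Keywords:} $\omega$-circulant matrices, parallel-in-time, GMRES, backward difference formulas, subdiffusion, corona theorem

\medskip
\noindent{\bf AMS Subject Classification:} 65F08, 65F10, 65M22, 15B05, 47B35

\section{Introduction}

The optimality system of an evolutionary control problem couples all time levels. A popular way to solve it in parallel is to precondition it by a problem that is periodic in time up to a phase $\omega$, because the fast Fourier transform (FFT) decouples that problem \cite{WZ,BSM,FH,HP}. This paper studies for which state equations and time discretizations the approach works.

Our model problem is
\begin{equation}\label{model}
\min_{y,u}\ \frac12\int_0^T\big(\|y-g\|^2+\gamma\|u\|^2\big)\,dt
\quad\text{subject to}\quad \partial_ty+Ky=Bu+f,\quad y(0)=y_0 .
\end{equation}
Here $\gamma>0$, and $K$ and $B$ are the discrete spatial and control operators, with mass matrices removed by scaling. The derivative $\partial_t$ may be replaced by an operator with memory, such as a Caputo derivative.

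With $n\ge2$ uniform steps of size $\tau$, a multistep method, a Runge--Kutta method or a convolution quadrature gives constraints of the form
\[
\sum_{j=0}^{l}L_jx_{l-j}=f_l,\qquad l=0,\dots,n-1,\qquad x_l=\mat{y_l\\ \sqrt\gamma\,u_l}.
\]
Initial and starting values are included in $f_l$. We call $L(z)=\sum_{j=0}^{n-1}L_jz^j$ the \emph{symbol}. It is a matrix polynomial with more columns than rows. For instance, the backward difference formula (BDF) of order $q$ gives
\begin{equation}\label{bdf}
L(z)=\mat{\delta(z)I+\tau K&-\alpha B},\qquad \delta(z)=\sum_{j=1}^q\frac{(1-z)^j}{j},\qquad \alpha=\frac{\tau}{\sqrt\gamma}.
\end{equation}

Let $Z_\epsilon$ be the $n\times n$ matrix with ones on the subdiagonal, $\epsilon$ in the upper right corner and zeros elsewhere. Write $L(Z_\epsilon)=\sum_jZ_\epsilon^j\otimes L_j$. The all-at-once matrix and its block $\omega$-circulant preconditioner are
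\begin{equation}\label{AP}
\A=\mat{Q&L(Z_0)^*\\ L(Z_0)&0},\qquad
\Pw=\mat{I&L(Z_\omega)^*\\ L(Z_\omega)&0},\qquad|\omega|=1 .
\end{equation}
We take $Q=I$, as in \eqref{model}, unless another Hermitian weight is specified.

\begin{remark}
For the backward Euler method with $B=I$, eliminating the control from \eqref{AP} gives the system and the preconditioner $\mathcal P_S$ of Fung and Hon \cite{FH}. The preconditioned eigenvalues other than $1$ are unchanged. For the other $\theta$-methods, \cite{FH} first transforms the system, which leads to a different preconditioned matrix.
\end{remark}

Wu and Zhou \cite{WZ} introduced the circulant case $\omega=1$. Fung and Hon \cite{FH} treated general $\omega$ and showed that the preconditioned matrix is a low-rank perturbation of the identity; see \cite{HP} for flow control. Such results do not locate the remaining eigenvalues, whose number grows with the spatial dimension. They also say nothing about long memory, where the perturbation need not have low rank. Extensions to BDF and Runge--Kutta methods are raised as future work in \cite{FH}.

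The closest earlier result is due to Bouillon, Samaey and Meerbergen \cite{BSM}. For backward Euler, $B=I$, symmetric positive definite $K$ and $\omega=-1$, they compute the eigenvalues and enclose them in a half-disk. Their GMRES bound contains the condition number of the eigenvector matrix. Other preconditioners, built from $\epsilon$-circulant matrices with small $\epsilon$, have parameter-independent rates for the backward Euler and Crank--Nicolson methods with $B=I$ and symmetric $K$ \cite{LW,HFL,FH2}. In these special cases the known estimates are more explicit than ours.

Our theory is organized around one number. Let $\D$ be the open unit disk and set
\begin{equation}\label{kappa}
\kappa(L)=\inf\Big\{\sup_{z\in\D}\|I-Y(z)L(z)\|\ :\ Y\text{ analytic in }\D,\ LY=I\Big\}\in[1,\infty].
\end{equation}
In feedback theory, $1/\kappa(L)$ is the optimal robust stability margin of the plant \cite{GM,GS}. We prove the following.
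\begin{enumerate}[1.]
\item The eigenvalues of $\A\Pw^{-1}$ lie in a sector determined by $\kappa(L)$ alone (Theorem \ref{sector}).
\item Under a nonresonance condition and a growth condition, GMRES converges with a factor that depends only on $\kappa(L)$, the nonresonance constant and the bounds on $Q$ (Theorem \ref{gmres}).
\item For scalar symbols, the distance of the spectrum from zero tends to $1/\kappa(L)$ on long horizons. This gives a necessary and sufficient condition for that distance to be robust in $\gamma$ (Theorems \ref{limit} and \ref{bmo}).
\item For sectorial $K$, arbitrary $B$, and BDF, Radau IIA or convex memory kernels, $O(\log n+\log(1/\mathrm{tol}))$ iterations suffice. This is uniform in the spatial mesh, $B$, $\tau$ and $\gamma$ (Theorem \ref{parabolic}).
\end{enumerate}
The main idea is to use all $\omega$ at once. The $\omega$-circulant matrices are the boundary values of the analytic family $\epsilon\mapsto L(Z_\epsilon)$, whose center is the Toeplitz matrix $L(Z_0)$. The Schwarz lemma then limits how fast the null space of $L(Z_\epsilon)$ can rotate.

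Section \ref{prelim} collects the tools. Section \ref{main} contains the theorems and their proofs, and Section \ref{examples} applies them to specific equations.

\section{Preliminaries on $\epsilon$-circulant matrices and Toeplitz operators}\label{prelim}

All vector and matrix norms are Euclidean. We write $X^\dagger$ for the pseudoinverse and $\sigma(X)$ for the spectrum.

For $|\omega|=1$, the matrix $Z_\omega$ is unitary, and its eigenvalues are the $n$ roots of $\xi^n=\omega$. For $\zeta\ne0$, direct multiplication gives
\begin{equation}\label{sim}
Z_{\omega\zeta^n}=D_\zeta^{-1}(\zeta Z_\omega)D_\zeta,\qquad D_\zeta=\operatorname{diag}(1,\zeta,\dots,\zeta^{n-1}).
\end{equation}
Also $Z_\epsilon^j=Z_0^j+\epsilon(Z_0^\top)^{n-j}$ for $0\le j<n$, so $L(Z_\epsilon)$ is affine in $\epsilon$. Hence, for every complex $s$,
\begin{equation}\label{pencil}
\A_s:=(1-s)\A+s\Pw=\mat{Q_s&L(Z_{\bar s\omega})^*\\ L(Z_{s\omega})&0},\qquad Q_s=(1-s)Q+sI .
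\end{equation}
For $\lambda\neq1$ we have
\begin{equation}\label{moebius}
\A-\lambda\Pw=(1-\lambda)\A_s,\qquad s=\frac{\lambda}{\lambda-1}.
\end{equation}

Let $F(z)=\sum_jF_jz^j$ be an analytic matrix function in $\D$. Since $Z_\epsilon^n=\epsilon I$, the series $F(Z_\epsilon)=\sum_jZ_\epsilon^j\otimes F_j$ defines an analytic function of $\epsilon\in\D$. The map $F\mapsto F(Z_\epsilon)$ respects products. The next lemma is a case of von Neumann's inequality, and its proof follows Nelson \cite{Nelson}.

\begin{lemma}\label{vn}
If $0<r<1$ and $|\epsilon|\le r^n$, then $\|F(Z_\epsilon)\|\le r^{-n}\max_{|z|=r}\|F(z)\|$. In particular, $\|F(Z_\epsilon)\|\le\sup_\D\|F\|$ for $\epsilon\in\D$.
\end{lemma}
\begin{proof}
For $|\epsilon|=r^n$, use \eqref{sim} with $\zeta=r$ and diagonalize the unitary factor. The maximum principle gives the bound for $|\epsilon|<r^n$. Now let $r\to1$.
\end{proof}

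We also use two standard properties of projections.

\begin{lemma}\label{proj}
If $\Pi^2=\Pi$ and $\Pi\ne0,I$, then $\|I-\Pi\|=\|\Pi\|$, and $|x^*(2\Pi-I)x|\le\|\Pi\|$ for all unit vectors $x$.
\end{lemma}
\begin{proof}
In a suitable orthonormal basis, $\Pi=\left[\begin{smallmatrix}I&X\\0&0\end{smallmatrix}\right]$. Both norms equal $(1+\|X\|^2)^{1/2}$. If the two blocks of $x$ have norms $\cos t$ and $\sin t$, the quadratic form has modulus at most $|\cos2t|+\|X\|\sin2t\le(1+\|X\|^2)^{1/2}$.
\end{proof}

For a row $\Theta=(\theta_1,\theta_2)$ of bounded analytic functions, let $T_\Theta:(H^2)^2\to H^2$ be the operator of multiplication by $\Theta$ on the Hardy space. Put
\[
c(\Theta)=\inf\{\|Y\|_\infty:Y\in(H^\infty)^2,\ \Theta Y=1\},\qquad \beta(\Theta)=\inf_{z\in\D}\|\Theta(z)\|.
\]

\begin{lemma}\label{corona}
Suppose $\|\Theta\|_\infty\le1$ and $\beta(\Theta)>0$.
\begin{enumerate}[(i)]
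\item (Toeplitz corona theorem \cite{Schubert}.) $\min\sigma(T_\Theta T_\Theta^*)=c(\Theta)^{-2}$.
\item (Carleson's corona theorem \cite[Chapter VIII]{Garnett}.) $\beta(\Theta)^{-1}\le c(\Theta)\le C_0\beta(\Theta)^{-4}$, where $C_0$ is an absolute constant.
\end{enumerate}
\end{lemma}

Let $P_z[v]$ be the Poisson integral, at $z\in\D$, of an integrable function $v$ on the unit circle. The function $v$ has bounded mean oscillation, written $v\in\mathrm{BMO}$, if and only if
\[
\|v\|_*:=\sup_{z\in\D}P_z\big[\,|v-P_z[v]|\,\big]<\infty .
\]
A nonzero $a\in H^\infty$ is \emph{outer} if $\log|a(z)|=P_z[\log|a|]$ in $\D$. Otherwise it has a nonconstant inner factor, and
\begin{equation}\label{inner}
\inf_{z\in\D}|a(z)|\exp(-P_z[\log|a|])=0 .
\end{equation}
A polynomial is outer exactly when it has no zero in $\D$. See \cite[Chapters II and VI]{Garnett} for these facts.

\section{Main results}\label{main}

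We first locate the eigenvalues and bound the GMRES residuals. We then show that $\kappa$ is the correct invariant, and estimate it for concrete schemes.

\subsection{Eigenvalues - a sector without outliers}

\begin{theorem}\label{sector}
Let $Q=I$ and $\kappa=\kappa(L)<\infty$, and let $\Pw$ be nonsingular. Then every eigenvalue $\lambda$ of $\A\Pw^{-1}$ lies in the closed sector
\[
|\arg(2\lambda-1)|\le2\arctan\kappa .
\]
In particular, $|\lambda|\ge\kappa/(1+\kappa^2)$.
\end{theorem}

\begin{proof}
Since $\kappa\ge1$, the sector contains the half-plane $\operatorname{Re}\lambda\ge\frac12$. Suppose $\operatorname{Re}\lambda<\frac12$. Then $s=\lambda/(\lambda-1)$ lies in $\D$, and $\A_s$ is singular by \eqref{moebius}. Put $\epsilon=s\omega$ and $\epsilon'=\bar s\omega$.

Fix $\kappa'>\kappa$. Choose $Y$ in \eqref{kappa} so that $\Pi=I-YL$ has norm at most $\kappa'$ in $\D$. For $t\in\D$ we have $L(Z_t)Y(Z_t)=I$. Thus $L(Z_t)$ is surjective, and $\Pi(Z_t)$ is a projection onto its null space. By Lemma \ref{vn}, $\|\Pi(Z_t)\|\le\kappa'$.

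By \eqref{pencil}, a nonzero null vector $(x,p)$ of $\A_s$ satisfies
\[
L(Z_\epsilon)x=0,\qquad x=-L(Z_{\epsilon'})^*p .
\]
As $L(Z_{\epsilon'})^*$ is injective, $x\ne0$, and we take $\|x\|=1$. The two equations give $\Pi(Z_\epsilon)x=x$ and $x^*\Pi(Z_{\epsilon'})=0$. The analytic function
\[
\psi(t)=x^*\big(2\Pi(Z_t)-I\big)x/\kappa'
\]
therefore satisfies $\psi(\epsilon)=1/\kappa'$ and $\psi(\epsilon')=-1/\kappa'$. Lemma \ref{proj} gives $|\psi|\le1$ in $\D$. By the Schwarz--Pick lemma,
\[
\frac{2\kappa'}{1+\kappa'^2}\le\left|\frac{\epsilon-\epsilon'}{1-\overline{\epsilon'}\epsilon}\right|=\frac{|s-\bar s|}{|1-s^2|}=\frac{|\operatorname{Im}w|}{|w|},\qquad w=\frac{1+s}{1-s}=1-2\lambda .
\]
Letting $\kappa'\downarrow\kappa$, we obtain $|\arg(1-2\lambda)|\ge2\arctan(1/\kappa)=\pi-2\arctan\kappa$, as claimed. The distance from the origin to the sector is $\frac12\sin(2\arctan(1/\kappa))=\kappa/(1+\kappa^2)$.
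\end{proof}

\subsection{GMRES - a general convergence theorem}

Eigenvalues do not by themselves control GMRES, so we estimate the resolvent. We use the following assumptions, with constants $\kappa,\nu,\chi,\Lambda\ge1$ and $d\ge0$.
\begin{enumerate}[({A}1)]
\item \emph{Margin and weight.} $\kappa(L)\le\kappa$ and $\Lambda^{-1}I\preceq Q\preceq\Lambda I$.
\item \emph{Nonresonance.} Whenever $\xi^n=\omega$, the matrix $L(\xi)$ has full row rank and
\[
\|L(\xi)^\dagger(L(z)-L(\xi))\|\le\nu n|z-\xi|\quad\text{for }|z-\xi|\le1/n .
\]
\item \emph{Growth.} $\|L(z)-L(0)\|\le\chi$ and $\|L(z)^\dagger\|\le\chi(1-|z|)^{-d}$ for $z\in\D$.
\end{enumerate}
Assumption (A2) keeps the Fourier nodes at a distance of order $1/n$ from the points where the symbol degenerates. Choosing $\omega$ for this purpose goes back to Potts and Steidl \cite{PS}.

\begin{theorem}\label{gmres}
Under (A1)--(A3), the matrices $\A$ and $\Pw$ are nonsingular. There are $\rho=\rho(\kappa,\nu,\Lambda)<1$ and $C=C(\kappa,\nu,\Lambda,d)$ such that the residuals of unrestarted GMRES, with right preconditioner $\Pw$ and any initial guess, satisfy
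\[
\|r_k\|\le C\chi^3n^{2d}\rho^k\|r_0\|,\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
In this proof, $C$ denotes constants that depend only on $\kappa,\nu,\Lambda,d$. Put $\eta=1/(4\nu)$.

\emph{Step 1: analytic right inverses.} On each of the disks $|\epsilon|\le1-\eta/4$ and $|\epsilon-\omega|\le\eta$, we construct an analytic $Y_\epsilon$ such that
\begin{equation}\label{local}
L(Z_\epsilon)Y_\epsilon=I,\qquad\|Y_\epsilon\|\le C\chi n^d,\qquad\|\Pi_\epsilon\|\le3\kappa,
\end{equation}
where $\Pi_\epsilon=I-Y_\epsilon L(Z_\epsilon)$.

For the first disk, choose $Y$ in \eqref{kappa} with $\|I-YL\|\le2\kappa$, and set $Y_\epsilon=Y(Z_\epsilon)$. Since $Y=(YL)L^\dagger$, Lemma \ref{proj} and (A3) give $\|Y(z)\|\le2\kappa\chi(1-|z|)^{-d}$. Now \eqref{local} follows from Lemma \ref{vn}, because $r^n=1-\eta/4$ implies $1-r\ge\eta/(4n)$.

For the second disk, let $\zeta=(\epsilon/\omega)^{1/n}$ be the principal root. Then
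\[
|\zeta-1|\le\frac{\eta}{n(1-\eta)}\le\frac1{3\nu n},\qquad\|D_\zeta\|\|D_\zeta^{-1}\|\le\frac43 .
\]
For each node $\xi$, write
\[
L(z)=L(\xi)(I+E_\xi(z)),\qquad E_\xi(z)=L(\xi)^\dagger(L(z)-L(\xi)).
\]
Taking $z=(1-1/n)\xi$ shows that $L(\xi)$ has the right inverse $(I+E_\xi(z))L(z)^\dagger$. Hence $\|L(\xi)^\dagger\|\le(1+\nu)\chi n^d$. By (A2), $\|E_\xi(\zeta\xi)\|\le1/3$, so $(I+E_\xi(\zeta\xi))^{-1}L(\xi)^\dagger$ is a right inverse of $L(\zeta\xi)$. The associated projection is similar, through $I+E_\xi(\zeta\xi)$, to an orthogonal projection, and so has norm at most $2$. By \eqref{sim}, $L(Z_\epsilon)$ is transformed into the block diagonal matrix with blocks $L(\zeta\xi)$ by a change of time coordinates with condition number at most $4/3$. Transforming these right inverses back gives \eqref{local}.

\emph{Step 2: invertibility near the segment $[0,1]$.} Let $\varrho=(800\kappa\nu\Lambda^2)^{-1}$, and suppose $|s-t|\le\varrho$ for some $t\in[0,1]$. Put $\epsilon=s\omega$ and $\epsilon'=\bar s\omega$. The disk of radius $\eta/4$ about $t\omega$ lies in one of the two disks of Step 1. The Schwarz lemma on it gives
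\[
\|\Pi_\epsilon-\Pi_{\epsilon'}\|\le2\cdot\frac{6\kappa\varrho}{\eta/4}=192\kappa\nu\varrho<1 .
\]
Moreover, $Q_t\succeq\Lambda^{-1}I$, $\|Q_s-Q_t\|\le\varrho\Lambda$ and $\|Q_s\|\le2\Lambda$.

Suppose $\A_s(x,p)=(g,f)$. Then $x_0=x-Y_\epsilon f$ satisfies $\Pi_\epsilon x_0=x_0$. Let $x_1=\Pi_{\epsilon'}x_0$, so that $\|x_1\|\le2\|x_0\|$. Since $L(Z_{\epsilon'})x_1=0$, the first block equation gives
\[
x_1^*Q_sx_0=x_1^*(g-Q_sY_\epsilon f).
\]
On the other hand,
\[
|x_1^*Q_sx_0|\ge\big(\Lambda^{-1}-\varrho\Lambda-384\kappa\nu\varrho\Lambda\big)\|x_0\|^2\ge\frac{\|x_0\|^2}{2\Lambda}.
\]
Therefore $\|x\|\le C(\|g\|+\chi n^d\|f\|)$. Also $p=Y_{\epsilon'}^*(g-Q_sx)$. Thus $\A_s$ is nonsingular and $\|\A_s^{-1}\|\le C\chi^2n^{2d}$. This includes $\A_0=\A$ and $\A_1=\Pw$.

By Lemma \ref{vn} and (A3), $\|\Pw-\A\|\le\Lambda+2\chi$. Consequently,
\begin{equation}\label{res}
\|\Pw\A_s^{-1}\|=\|I+(1-s)(\Pw-\A)\A_s^{-1}\|\le C\chi^3n^{2d}.
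\end{equation}

\emph{Step 3: a residual polynomial.} Let $\mathcal K$ be the image of
\[
\{s:\operatorname{dist}(s,[0,1])\ge\varrho\}\cup\{\infty\}
\]
under $\lambda=s/(s-1)$. It is a compact Jordan region that depends only on $\varrho$ and does not contain $0$. By Step 2, the spectrum of $\mathcal M=\A\Pw^{-1}$ lies in its interior. On $\partial\mathcal K$, the resolvent $(\mathcal M-\lambda I)^{-1}=(1-s)\Pw\A_s^{-1}$ is bounded by \eqref{res}.

By Runge's theorem, $1/\lambda$ is a uniform limit of polynomials on $\mathcal K$. So there is a polynomial $\phi$, depending only on $\varrho$, with $\phi(0)=1$ and $|\phi|\le\frac12$ on $\mathcal K$. Cauchy's formula gives $\|\phi(\mathcal M)^j\|\le C\chi^3n^{2d}2^{-j}$. Take $j=\lfloor k/\deg\phi\rfloor$ and use the minimizing property of GMRES. The result follows with $\rho=2^{-1/\deg\phi}$.
\end{proof}

\subsection{Eigenvalues - sharpness and the criterion for robustness}

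A problem with normal $K$ and $B=I$, discretized by a multistep method or a scalar convolution rule, splits into one scalar equation for each eigenvalue of $K$. In this subsection we study one such equation:
\begin{equation}\label{scalar}
L_\alpha(z)=\mat{a(z)&-\alpha b(z)},\qquad\alpha>0 .
\end{equation}
We assume that $a$ and $b$ are nonzero power series with absolutely summable coefficients and no common zero in $\overline\D$. The matrices \eqref{AP} are formed from their first $n$ coefficients, with $Q=I$.

Let $h_\alpha$ be the outer function with $|h_\alpha|^2=|a|^2+\alpha^2|b|^2$ on the unit circle. By the Wiener--L\'evy theorem, $h_\alpha$ and $1/h_\alpha$ have absolutely summable coefficients. Set $\Theta_\alpha=L_\alpha/h_\alpha$, so that $\|\Theta_\alpha\|=1$ on the circle and $\beta(\Theta_\alpha)>0$. If $\Theta_\alpha Y=1$, then Lemma \ref{proj} gives $\|I-Y\Theta_\alpha\|=\|Y\|\|\Theta_\alpha\|$ pointwise. Passing to boundary values, we get
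\begin{equation}\label{kc}
\kappa(L_\alpha)=c(\Theta_\alpha).
\end{equation}

\begin{theorem}\label{limit}
Fix $\alpha$ and $\omega$. As $n\to\infty$, the spectrum of $\A\Pw^{-1}$ converges in the Hausdorff metric to
\[
\big\{\,t\pm\ii\sqrt{t(1-t)}\ :\ t\in\sigma(T_{\Theta_\alpha}T_{\Theta_\alpha}^*)\,\big\}.
\]
In particular, the smallest eigenvalue modulus tends to $1/\kappa(L_\alpha)$.
\end{theorem}

\begin{proof}
We omit the subscript $\alpha$. Relabel the last $\lfloor n/2\rfloor$ time levels by negative indices, setting $x_j=\omega x_{n+j}$ for $j<0$. Extend all matrices by zero to sequences on $\mathbb Z$. Let $U$ be the bilateral shift, and let $E_+$ and $E_-$ be the projections onto nonnegative and negative indices.

In these coordinates, $Z_\omega\to U$ and $Z_\omega^*\to U^*$ strongly. The truncated symbols converge uniformly to $L$, which does not vanish on the circle. So the Hermitian matrices $\Pw^{-1}$ exist for large $n$, are uniformly bounded, and converge strongly to the inverse of
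\[
\mat{I&L(U)^*\\L(U)&0}.
\]
Next, $Z_\omega^j-Z_0^j$ has norm at most $1$, and it equals $E_+U^jE_-$ for $j\le n/2$. By summability, the lower left block of $\Pw-\A$ converges in norm to the compact operator $E_+L(U)E_-$. Hence $(\A-\Pw)\Pw^{-1}$ converges in norm to a compact operator. The spectrum is continuous at compact operators \cite{Newburgh}. The extension by zero adds no spectral point, since $\A-\Pw$ has order $3n$ and rank at most $2n$.

It remains to find the $s$ for which the limit of the pencil \eqref{pencil} has a null vector. Its off-diagonal blocks are $\mathsf L_s$ and $\mathsf L_{\bar s}^*$, where
\[
\mathsf L_s=L(U)-(1-s)E_+L(U)E_- .
\]
A null vector exists if and only if $\mathsf L_s\mathsf L_{\bar s}^*$ is not injective. This does not happen for $s=0$: if $Y$ is a bounded analytic right inverse of $L$, then $E_-Y(U)E_-+E_+Y(U)E_+$ is a right inverse of $\mathsf L_0$.

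For $s\ne0$, causality gives $\mathsf L_s=J_sL(U)J_s^{-1}$ with $J_s=E_-+sE_+$. Up to invertible factors on both sides, $\mathsf L_s\mathsf L_{\bar s}^*$ therefore equals
\[
\Theta(U)J_s^{-2}\Theta(U)^*=I+(s^{-2}-1)\big(0\oplus T_\Theta T_\Theta^*\big).
\]
Since $\Theta$ is continuous with unit norm on the circle, $T_\Theta T_\Theta^*$ is a compact perturbation of the identity. Its spectrum consists of $1$ and eigenvalues $t\in(0,1)$. The displayed operator has a null vector exactly when $s^2=-t/(1-t)$ for such a $t$. Then $\lambda=s/(s-1)=t\pm\ii\sqrt{t(1-t)}$, and $|\lambda|^2=t$. The last assertion follows from \eqref{kc} and Lemma \ref{corona}(i).
\end{proof}

\begin{remark}
The extreme limit points satisfy $|\arg(2\lambda-1)|=2\arctan\sqrt{\kappa^2-1}$. Thus the number $\kappa$ in the sector of Theorem \ref{sector} cannot be replaced by anything below $\sqrt{\kappa^2-1}$.
\end{remark}

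We now decide when the limit is robust in $\alpha$. The condition that appears is known from the interpolation theory of weighted Hardy spaces, where BMO of the logarithm of a ratio of weights was identified by Cwikel, McCarthy and Wolff \cite{CMW}.

\begin{theorem}\label{bmo}
For the symbols \eqref{scalar}, the following are equivalent.
\begin{enumerate}[(i)]
\item $\displaystyle\inf_{\alpha>0}\ \lim_{n\to\infty}\min\{|\lambda|:\lambda\in\sigma(\A\Pw^{-1})\}>0$.
\item $\sup_{\alpha>0}\kappa(L_\alpha)<\infty$.
\item The functions $a$ and $b$ are outer, and $v=\log|a/b|\in\mathrm{BMO}$.
\end{enumerate}
If $a$ and $b$ are outer, then
\begin{equation}\label{twosided}
2^{-1/2}e^{\|v\|_*/2}\le\sup_{\alpha>0}\kappa(L_\alpha)\le4C_0e^{2\|v\|_*}.
\end{equation}
\end{theorem}

\begin{proof}
Theorem \ref{limit} gives the equivalence of (i) and (ii). By \eqref{kc} and Lemma \ref{corona}(ii), condition (ii) holds if and only if $\beta_*=\inf_\alpha\beta(\Theta_\alpha)$ is positive.

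As $\alpha\to0$, monotone convergence gives $\|\Theta_\alpha(z)\|\to|a(z)|\exp(-P_z[\log|a|])$ for each $z\in\D$. By \eqref{inner}, $\beta_*=0$ unless $a$ is outer. Letting $\alpha\to\infty$ gives the same conclusion for $b$.

Suppose now that both are outer. For $x,y>0$,
\[
0\le\log\sqrt{x^2+y^2}-\tfrac12\big(\log x+\log y+|\log x-\log y|\big)\le\log\sqrt2 .
\]
Apply this with $(x,y)=(|a|,\alpha|b|)$, once on the circle under the Poisson integral and once at the point $z$. The terms $\log x+\log y$ cancel on subtraction, because $a$ and $b$ are outer. Hence $-\log\|\Theta_\alpha(z)\|$ differs by at most $\log\sqrt2$ from
\[
\tfrac12\Big(P_z\big[|v-\log\alpha|\big]-\big|P_z[v]-\log\alpha\big|\Big).
\]
By the triangle inequality, this expression is at most $\frac12P_z[|v-P_z[v]|]$. Equality holds when $\log\alpha=P_z[v]$. Taking suprema over $\alpha$ and $z$ gives
\[
2^{-1/2}e^{\|v\|_*/2}\le\beta_*^{-1}\le2^{1/2}e^{\|v\|_*/2}.
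\]
Lemma \ref{corona}(ii) now yields \eqref{twosided}, and with it the equivalence of (ii) and (iii).
\end{proof}

For multistep methods, the criterion becomes a root condition and applies at every horizon.

\begin{corollary}\label{root}
Let $a$ and $b$ in \eqref{scalar} be polynomials of degree at most $q$. The eigenvalues of $\A\Pw^{-1}$ are bounded away from zero, uniformly in $\alpha>0$, $n>q$ and $\omega$, if and only if neither polynomial vanishes in $\D$. In that case $\kappa(L_\alpha)\le4C_0e^{2\pi q}$ for all $\alpha$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{bmo}. Conversely, suppose there are no zeros in $\D$. Then $a/b$ is a constant times a product of at most $2q$ factors $(1-\mu z)^{\pm1}$ with $|\mu|\le1$. So $v$ has a harmonic conjugate $\tilde v$ with $|\tilde v|\le\pi q$. The real and imaginary parts of an $H^2$ function have equal variance under $P_z$. By the Cauchy--Schwarz inequality, $\|v\|_*\le\pi q$. Apply \eqref{twosided} and Theorem \ref{sector}.
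\end{proof}

\subsection{GMRES - parabolic problems with an arbitrary control operator}

We return to matrix symbols and consider
\begin{equation}\label{parsym}
L(z)=\mat{\delta(z)\otimes I+I\otimes\tau K&\ -I\otimes\alpha B},\qquad\tau,\alpha>0 .
\end{equation}
The time symbol $\delta$ and an associated angle $\vartheta$ belong to one of three classes.
\begin{enumerate}[(a)]
\item \emph{BDF of order $q\le6$.} Here $\delta$ is given by \eqref{bdf} and $n>q$. The function $\delta(z)/(1-z)$ has no zero in $\overline\D$, and $|\arg\delta|\le\pi-\vartheta$ on $\overline\D\setminus\{1\}$. One may take $\vartheta=90^\circ,90^\circ,86^\circ,73^\circ,51^\circ,17^\circ$ for $q=1,\dots,6$ \cite{HW}.

\item \emph{Radau IIA with $q$ stages.} Let $A$ be the Butcher matrix, and let $W$ be the diagonal matrix of quadrature weights, which are also used in the cost. With the stage values scaled by $W^{1/2}$,
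\[
\delta(z)=W^{1/2}A^{-1}(I-z\mathbf 1e_q^\top)W^{-1/2},\qquad\vartheta=\pi/2 .
\]

\item \emph{Convex memory kernels.} The discrete derivative is $\sum_jw_j(y_{l-j}-y_{l-j-1})$. We assume that $1=w_0\ge w_1\ge\dots\ge w_{n-1}\ge0$ and that $c_j=w_{j-1}-w_j$ is nonincreasing. Then
\[
\delta(z)=w_{n-1}+\sum_{j=1}^{n-1}c_j(1-z^j),\qquad\vartheta=\pi/2 .
\]
The factor needed to normalize $w_0$ is absorbed in $\tau$ and $\alpha$.
\end{enumerate}

\begin{theorem}\label{parabolic}
Let $L$ be given by \eqref{parsym} in one of the cases (a)--(c), and let $Q=I$ and $\omega=-1$. Suppose the numerical range of $K$ lies in the closed sector $|\arg z|\le\varphi$, where $\varphi<\vartheta$. Let $B$ be any matrix. Then right-preconditioned GMRES satisfies
\[
\|r_k\|\le Cn^2\rho^k\|r_0\|,\qquad k\ge0 .
\]
The constants $C$ and $\rho<1$ depend only on $\varphi$ and $q$ in cases (a) and (b), and only on $\varphi$ in case (c).
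\end{theorem}

We first record the properties of the time symbols that the proof needs.

\begin{lemma}\label{time}
In cases (a)--(c), the following hold with $M=1/\sin(\vartheta-\varphi)$ and a constant $C_1$ that depends only on $q$ and is absolute in case (c).
\begin{enumerate}[(i)]
\item For $z\in\D$, $\|\delta(z)-\delta(0)\|\le C_1$ and $\|\delta(z)^{-1}\|\le C_1/(1-|z|)$.
\item If $\xi^n=-1$, then $\delta(\xi)$ is invertible, and $\|\delta(\xi)^{-1}(\delta(z)-\delta(\xi))\|\le C_1n|z-\xi|$ for $|z-\xi|\le1/n$.
\item Let $z\in\D$ or $z^n=-1$, and put $\Delta=\delta(z)\otimes I$. If the numerical range of $X$ lies in the sector of half-angle $\varphi$, then $\|(\Delta+I\otimes X)^{-1}\Delta\|\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
In cases (a) and (b), $\delta$ is a fixed polynomial and $(1-z)\delta(z)^{-1}$ is bounded on $\overline\D$. For (b), this follows from
\[
(I-z\mathbf 1e_q^\top)^{-1}=I+\frac z{1-z}\mathbf 1e_q^\top .
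\]
Since $|1-\xi|\ge2/n$, we obtain (i) and (ii).

In case (c), $\sum_jc_j=1-w_{n-1}$. Hence $|\delta(z)-1|\le1$ and $\operatorname{Re}\delta(z)\ge1-|z|$ on $\overline\D$, which gives (i). For (ii), conjugation allows us to take $\xi=e^{\ii t}$ with $\pi/n\le t\le\pi$. We claim that
\begin{equation}\label{trig}
\sum_{j=1}^J(1-\cos jt+\sin jt)\ge\frac1n\sum_{j=1}^Jj,\qquad1\le J<n .
\end{equation}
If $Jt\le\pi$, use $1-\cos x+\sin x\ge2x/\pi$ on $[0,\pi]$. If $Jt>\pi$, then
\[
\sum_{j=1}^J\cos jt\le\frac1{2\sin(t/2)}-\frac12\le\frac{J-1}2,\qquad\sum_{j=1}^J\sin jt\ge-\frac12\tan\frac t4\ge-\frac12 .
\]
The left side of \eqref{trig} is then at least $J/2\ge J(J+1)/(2n)$, which proves the claim. As $c_j$ is nonnegative and nonincreasing, summation by parts gives
\[
\sqrt2\,|\delta(\xi)|\ge\operatorname{Re}\delta(\xi)-\operatorname{Im}\delta(\xi)\ge w_{n-1}+\frac1n\sum_jjc_j>0 .
\]
For $|z-\xi|\le1/n$ we have $|\delta(z)-\delta(\xi)|\le e|z-\xi|\sum_jjc_j$. Thus (ii) holds with $C_1=4$.

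For (iii), let $w\ne0$ be a scalar with $|\arg w|\le\pi-\vartheta$. The distance from $-w$ to the numerical range of $X$ is at least $|w|/M$. So $\|w(wI+X)^{-1}\|\le M$, which settles (a) and (c).

In case (b), we use the algebraic stability of Radau IIA \cite{HW}. Consider one step with stage vector $V$ and initial value $zV_q$. Its final value is $V_q$, and the energy inequality reads
\[
2\operatorname{Re}\big(V^*WA^{-1}(V-z\mathbf 1V_q)\big)\ge(1-|z|^2)|V_q|^2\ge0 .
\]
Thus $\delta(z)$ is accretive. The matrix-valued von Neumann inequality for the half-plane \cite{SNF} bounds a rational matrix function of a strictly accretive matrix by its supremum over $\operatorname{Re}w>0$. Apply it to the function $w(wI+X)^{-1}$ and the matrix $\delta(z)+tI$, and let $t\downarrow0$. The limit exists because $\delta(z)$ is invertible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{parabolic}]
We verify (A1)--(A3). Write $\mathbf K=I\otimes\tau K$, $\mathbf B=I\otimes\alpha B$ and $\Delta=\delta(z)\otimes I$. Define
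\[
H=(\mathbf K\mathbf K^*+\mathbf B\mathbf B^*)^{1/2},\qquad V=\mat{V_1\\V_2}=\mat{\mathbf K^*\\-\mathbf B^*}H^\dagger,\qquad E=\mat{I\\0}.
\]
Then
\[
\|V\|\le1,\qquad\mathbf KV_1-\mathbf BV_2=H,\qquad L=\Delta E^*+HV^* .
\]
By Lemma \ref{time}(iii), both $R=(\Delta+\mathbf K)^{-1}\Delta$ and $R'=(\Delta+H)^{-1}\Delta$ are analytic in $\D$ with norm at most $M$.

Set $N=V+ER(I-V_1)$. Since $LE=\Delta+\mathbf K$,
\[
LN=(\Delta V_1+H)+\Delta(I-V_1)=\Delta+H .
\]
Hence $Y=N(\Delta+H)^{-1}$ is an analytic right inverse of $L$, and
\[
YL=N\big(V^*+R'(E^*-V^*)\big).
\]
Each of the two factors has norm at most $1+2M$. By Lemma \ref{proj},
\[
\kappa(L)\le(1+2M)^2 .
\]

Next, $E(\Delta+\mathbf K)^{-1}=ER\Delta^{-1}$ is also a right inverse of $L(z)$, for $z\in\D$ or $z^n=-1$. The pseudoinverse gives solutions of minimal norm, so $\|L(z)^\dagger X\|\le M\|\Delta^{-1}X\|$ for every $X$. Differences of values of $L$ involve only $\delta$. Parts (i) and (ii) of Lemma \ref{time} therefore give (A2) and (A3), with $\nu=\chi=M\max(1,C_1)$ and $d=1$. Theorem \ref{gmres} completes the proof.
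\end{proof}

The matrix $\Delta+H$ plays the role of the matching factor of Pearson, Stoll and Wathen \cite{PSW}. Here it occurs only in the proof, and the solver never forms $H$.

\subsection{GMRES - a damped preconditioner for oscillatory problems}

For wave equations, the zeros of the state symbol lie on the unit circle and can be arbitrarily close to a Fourier node. Assumption (A2) may then fail to hold uniformly. A change of variables restores it.

Let $r=1-1/n$, and multiply the unknown and the constraint at level $l$ by $r^l$. Since $D_rZ_0D_r^{-1}=rZ_0$, the same optimization problem takes the form \eqref{AP} with
\begin{equation}\label{damp}
\text{symbol }L(rz)\qquad\text{and weight}\qquad Q=D_r^{-2}\otimes I,\quad I\preceq Q\preceq e^2I .
\end{equation}

\begin{corollary}\label{damped}
Suppose that constant unitary transformations reduce $L$ to a direct sum of rows $\mat{a_i&-\alpha b_i}$. Let all $a_i$ and $b_i$ be polynomials of degree at most $q<n$ without zeros in $\D$. Scale the constraints so that $L(0)L(0)^*=I$. Then, for every $\omega$, right-preconditioned GMRES applied to the formulation \eqref{damp} satisfies
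\[
\|r_k\|\le Cn^{2q}\rho^k\|r_0\|,
\]
where $C$ and $\rho<1$ depend only on $q$.
\end{corollary}

\begin{proof}
It suffices to verify (A1)--(A3) for each row. Corollary \ref{root}, applied to $a_i(rz)$ and $b_i(rz)$, gives (A1). Each of these polynomials is a constant times a product of at most $q$ factors $1-\mu z$ with $|\mu|\le1-1/n$. Denote it by $F$. For $|\xi|=1$ and $|z-\xi|\le1/n$,
\[
|F(z)/F(\xi)-1|\le(1+n|z-\xi|)^q-1\le2^qn|z-\xi| .
\]
This gives (A2) with $\nu=2^q$. For $z\in\D$, we have $|F(z)|\ge(1-|z|)^q|F(0)|$ and $|F(z)-F(0)|\le2^q|F(0)|$. So (A3) holds with $\chi=2^q$ and $d=q$.
\end{proof}

\subsection{Implementation}

The product $\Pw^{-1}v$ is computed in three steps.
\begin{enumerate}[1.]
\item Apply a unitary diagonal scaling and an FFT in time.
\item For the $n$ roots of $\xi^n=\omega$, solve in parallel the systems with matrices
\[
\mat{I&L(\xi)^*\\L(\xi)&0}.
\]
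\item Apply the inverse FFT and undo the scaling.
\end{enumerate}
Steps 1 and 3 take $O(n\log n)$ operations per spatial unknown. The same holds for the convolutions in a product with $\A$ in case (c).

For scalar $\delta$, Hermitian $K$ and $B=I$, each system in Step 2 reduces to two shifted solves, because
\[
L(\xi)L(\xi)^*=(\tau K+\mu I)(\tau K+\bar\mu I),\qquad\mu=\operatorname{Re}\delta(\xi)+\ii\sqrt{(\operatorname{Im}\delta(\xi))^2+\alpha^2}.
\]
In general, Step 2 consists of time-harmonic control problems in space alone. Our theorems assume that they are solved exactly.

\section{Examples}\label{examples}

The following examples are applications of the theorems. No numerical experiments are reported.

\begin{example}
Consider a conforming finite element discretization of a coercive convection--diffusion operator. Its numerical range lies in a sector of half-angle $\varphi<\pi/2$ that does not depend on the mesh. Theorem \ref{parabolic} applies to every Radau IIA method and to each BDF with $\vartheta>\varphi$. For the heat equation, $\varphi=0$ and all six BDFs are covered. The control may act in a subdomain, on the boundary or at finitely many points.
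\end{example}

\begin{example}
For a Caputo derivative of order $\mu\in(0,1)$, the L1 weights $w_j=(j+1)^{1-\mu}-j^{1-\mu}$ are positive, decreasing and convex. So are the Gr\"unwald--Letnikov weights, which in this form are the coefficients of $(1-z)^{\mu-1}$. These properties are preserved by positive combinations. Hence one pair $(C,\rho)$ in Theorem \ref{parabolic} serves all orders $\mu$, as well as multi-term and distributed-order subdiffusion.
\end{example}

\begin{example}
Let $b=1$ and $a=(1-z)^\mu$ with any $\mu>0$. Then $\|\log|a|\|_*\le\mu\pi/2$, so a zero of any finite order satisfies the criterion of Theorem \ref{bmo}. In contrast, $a=\exp(-(1-z)^{-1/2})$ is outer and smooth on $\overline\D$, but $\log|a|$ is not square integrable and hence not in BMO. Absence of an inner factor is therefore not enough for robustness in $\gamma$.
\end{example}

\begin{example}
The third-order Adams--Moulton method has $b(z)=(5+8z-z^2)/12$, which vanishes at $4-\sqrt{21}\in\D$. By Corollary \ref{root}, the preconditioned eigenvalues for the formulation \eqref{AP} are not bounded away from zero uniformly in $n$ and $\gamma$, even for $K=0$. Block Toeplitz structure alone does not make the preconditioner robust.
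\end{example}

\begin{example}
Consider the implicit leap-frog scheme for the wave equation with distributed control. An eigenvalue $\mu\ge0$ of the symmetric matrix $K$ gives $a(z)=(1-z)^2+\frac12\tau^2\mu(1+z^2)$ and $b=1$. Both zeros of $a$ lie on the unit circle, so Corollary \ref{damped} applies with $q=2$. The convergence factor is independent of the meshes, $T$ and $\gamma$.
\end{example}

\section{Conclusions}

For fully observed tracking problems, the robust stability margin of the state equation controls the distance of the $\omega$-circulant preconditioned spectrum from zero. For scalar equations on long horizons it equals that distance, and robustness in $\gamma$ is characterized by outer symbols together with a BMO condition. With nonresonance and polynomial growth, the margin also yields a parameter-independent GMRES convergence factor. This covers BDF and Radau IIA methods, convex memory kernels, sectorial spatial matrices and arbitrary control operators.

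The factor $\rho$ comes from Runge's theorem and is not meant to predict iteration counts, and we have not optimized the power of $n$ in front of it. For general infinite kernels, Theorem \ref{bmo} concerns the limit $n\to\infty$; bounds for every $n$ are proved for the classes in Theorem \ref{parabolic} and Corollaries \ref{root} and \ref{damped}. Sharp rates, partial observation and inexact spatial solves are not addressed here.

\end{document}
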